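# Learning the dense and sparse model when the dense component is arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

The dense and sparse coding model of Tasissa, Theodosis, Tolooshams and Ba writes a signal as $y=Ax+Bu$ with $u$ sparse. Its recovery theory takes $A$ and $B$ as given, although in applications both are learned. We give a polynomial-time learning algorithm that assumes nothing about the dense component except its rank $p$. That component may be arbitrarily large, may alter every sample, and may be chosen by an adversary who has seen the sparse codes.

For an unknown incoherent $m\times n$ dictionary $B$ and random codes, the algorithm misses at most $\|B\|^2pm^{\eta}$ atoms, for any fixed $\eta>0$. This is optimal up to the factor $m^\eta$. It finds the other atoms to inverse-polynomial accuracy modulo $\operatorname{col}(A)$, and their exact supports and signs on all but an inverse-polynomial fraction of the samples. For noiseless integer-valued codes, it returns both dictionaries and an exact decomposition of those samples. For random overcomplete dictionaries, sparsity of order $m/\log m$ and rank $m^{1-2\eta}$ are allowed simultaneously. The main tool is a spectral filter that repairs corrupted cumulants by deleting a few dimensions.

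## 1 Introduction

Many signals are best described by two representations at once. Examples are cartoon and texture [2], and background and foreground [3]. Tasissa, Theodosis, Tolooshams and Ba [1] proposed the model $y=Ax+Bu$, in which $u$ is sparse and $x$ need not be. They gave conditions for uniqueness and convex recovery when $A$ and $B$ are known. They then trained an autoencoder, DenSaE, to learn both dictionaries, and found that the sparse code carries the discriminative features. Dense features also appear in sparse autoencoders trained on language models (see [4]).

The guarantees in [1] do not cover the learning step. There the input is only the matrix
$$Y=AX+BU+E\in\mathbb R^{m\times N},\tag{1.1}$$
where $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{m\times n}$, the codes $X,U$ and the noise $E$ are all unknown. The purpose of the dense component is to absorb whatever sparsity fails to explain. There is therefore little reason to take it to be small, Gaussian, or independent of the sparse component. We ask whether the model can be learned when $AX$ is an arbitrary matrix of rank $p$.

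Standard preprocessing does not settle the question. Suppose each atom is active with probability $\theta$. Let the dense component have norm $\frac1{10}\sqrt{\theta/\pi}$, along a fixed line, on a fraction $\pi\ll\theta$ of the samples. It adds less variance than a single atom, so principal component analysis need not find it. If $\theta/\pi\ll\theta n$, the affected samples also have ordinary length. Yet its fourth cumulant is of order $\theta^2/\pi$, far above the contribution $\theta$ of an atom.

We show that the model can nevertheless be learned in polynomial time. A rank-$p$ term can erase $\|B\|^2p$ atoms from the data altogether. Our main theorem says that, up to a factor $m^\eta$, it can hide no more than this from an efficient algorithm.

### 1.1 Organization of paper

**Section 2** reviews earlier work and **Section 3** collects standard tools. **Section 4** contains the analysis, with the main results in Theorems 3 and 4. **Section 5** concludes.

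### 1.2 Notation

The columns of $B$ and $Y$ are $b_j$ and $y_i$, and $[n]=\{1,\dots,n\}$. We write $B_H$ for the columns indexed by $H$, $\operatorname{col}$ for column space, $\dagger$ for the pseudoinverse, and $\sigma_\ell$ for the $\ell$-th largest singular value. The orthogonal projection onto a subspace $V$ is $P_V$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

For a symmetric tensor $T$ of order $q$ on $\mathbb R^m$, let $T_{(1)}$ be its $m\times m^{q-1}$ flattening, and put $\|T\|=\|T_{(1)}\|$. Thus $|\langle T,v^{\otimes q}\rangle|\le\|T\|\le\|T\|_F$ for unit $v$. The restriction of $T$ to $V$ is $T|_V=P_V^{\otimes q}T$. Restriction increases neither norm.

Running times count exact real operations, with the singular value decomposition as a primitive.

## 2 Related work

### 2.1 Low-rank plus sparse decomposition

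Robust PCA [3, 5] is problem (1.1) with $B=I$ and an incoherent low-rank term. Its extensions in [6, 7] allow a general, known $B$. Kong, Qiao and Sen [8] treat Gaussian data in an arbitrary subspace, again with $B=I$. Kelner, Li, Liu, Sidford and Tian [9] complete an arbitrary low-rank matrix on most rows and columns, with a somewhat inflated rank. Our guarantee has a similar form to theirs. In all of these works the coordinates in which errors or erasures are sparse are given.

### 2.2 Dictionary learning and independent component analysis

Provable algorithms for $Y=BU$ include [10, 11, 12, 13, 14, 15]. Several reach linear or nearly linear sparsity, and several allow dependent codes, which we do not. Robust variants handle errors of small norm [12, 13, 14], additional samples with adversarial supports [16], or outlying samples [17, 18]. These assumptions exclude an unbounded perturbation of every sample.

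With independent codes and $p=0$, dictionary learning is an instance of independent component analysis, and we claim no novelty for that case. Such methods also tolerate Gaussian noise of unknown covariance [19, 20]. This covers a Gaussian dense code that is independent of $u$, because it leaves the higher cumulants unchanged.

### 2.3 Tensor methods

A general dense component changes each cumulant by a tensor of low slice rank, a notion due to Tao [21]. One step of our filter removes the subspace that a truncated higher-order SVD [22] would keep. The analysis plays the Frobenius norm against the spectral norm, as is done for matrices in [9]. It is analogous to filtering in robust statistics [23], with dimensions in place of samples. Lemma 3 below adapts the clipping and random contraction method of Schramm and Steurer [14], which builds on [13], followed by tensor power iteration [24].

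### 2.4 Contribution

To our knowledge, Theorems 3 and 4 are the first polynomial-time guarantees for (1.1) with an unknown sparse dictionary and an unrestricted low-rank term. Their basis is Lemma 2, which gives control of all cumulants up to a fixed order after $O(p\log m)$ dimensions are deleted. This control is used twice. It lets us find most atoms approximately, and it gives tail bounds that turn approximate atoms into exact supports. Theorem 1 shows that the number of atoms lost is nearly optimal.

## 3 Technical background

### 3.1 Cumulants

The cumulant tensors $T_1,T_2,\dots$ of a random vector $y$ are the symmetric tensors determined by
$$\mathbb E\langle v,y\rangle^d=\sum_{\mathcal P}\ \prod_{S\in\mathcal P}\langle T_{|S|},v^{\otimes|S|}\rangle,\tag{3.1}$$
where $\mathcal P$ ranges over the partitions of $[d]$. Each $T_q$ is a fixed linear combination of tensor products of moments of order at most $q$. Cumulants add over independent summands, and those of $P_Vy$ are $T_q|_V$. Gaussian cumulants vanish above order two.

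The cumulants of a data matrix are those of a uniformly random column.

### 3.2 Matrix inequalities

We use Weyl's inequality $\sigma_\ell(M+M')\le\sigma_\ell(M)+\|M'\|$. We also use Schur's inequality $\|M\circ M'\|\le\|M\|\max_jM'_{jj}$ for the entrywise product of positive semidefinite matrices.

If $r$ unit vectors have pairwise inner products at most $\zeta$ in absolute value, their Gram matrix is within $r\zeta$ of the identity in spectral norm, by Gershgorin's theorem.

Finally, let $S_a$ be symmetric $M\times M$ matrices with $\sum_aS_a^2\preceq I$, and let $g_a$ be independent standard Gaussians. Then [25, Theorem 4.1]
$$\mathbb P\Big(\Big\|\sum_ag_aS_a\Big\|\ge\lambda\Big)\le2Me^{-\lambda^2/2}.\tag{3.2}$$

## 4 Theoretical Analysis

### 4.1 The model and its limits

Fix an integer $K\ge4$ and a number $\eta\in(0,1)$. All constants, including those in $O(\cdot)$, depend only on $K$ and $\eta$, and $m$ is sufficiently large in terms of them. We make the following assumptions on (1.1).

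- **(M1)** $B$ has $n\le m^K$ unit columns and coherence $\mu=\max_{j\ne l}|\langle b_j,b_l\rangle|\le m^{-1/K}$. Put $\rho=\|B\|^2$.
- **(M2)** The entries of $U$ are independent copies of a symmetric variable $\xi$, with $|\xi|\in\{0\}\cup[1,K]$ and $\theta=\mathbb P(\xi\ne0)\ge m^{-K}$.
- **(M3)** The columns of $E$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $U$.
- **(M4)** $\theta\rho+\|\Sigma\|\le c/\log m$, for a small constant $c>0$.

The matrices $A$ and $X$ are arbitrary and may depend on $B$, $U$ and $E$. The algorithm is given $Y$, the rank bound $p\ge1$, the constants, and the law of $\xi$.

There are two obstructions to recovery. First, $AX+BU=A(X-\Gamma U)+(B+A\Gamma)U$ for every $\Gamma$, so we can only ask to determine the atoms precisely modulo $\operatorname{col}(A)$. Second, atoms can be erased.

**Theorem 1.** *Let $\rho\le m^{K-1}$ be a positive integer, and let $p\ge m^{3/K}$ divide $m$. There is a dictionary satisfying (M1) with $\|B\|^2=\rho$, and a choice of $A$ and $X$, for which $Y$ is independent of $\rho p$ rows of $U$.*

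*Proof.* Take $\rho$ independent Haar-distributed orthonormal bases of $\mathbb R^p$. Two vectors from different bases have inner product above $m^{-1/K}$ in absolute value with probability at most $2\exp(-m^{1/K}/2)$. By a union bound, there is a choice with no such pair.

Let $B$ be block diagonal with $m/p$ copies of the resulting $p\times\rho p$ matrix. Then $n=\rho m$ and $BB^T=\rho I$. The first block contributes a matrix of rank at most $p$ to $BU$. Take $AX$ to be its negative. ∎

For the positive results, set
$$\delta=m^{-\min\{\eta/8,\ 1/(4K)\}},\qquad d=3t,\tag{4.1}$$
where $t$ is the least even integer with $\delta^t\le m^{-4K}$. Then $t$ and $d$ are even constants, $\mu\le\delta^4$, and $\delta^d\le m^{-12K}$.

### 4.2 Filtering dimensions

**Lemma 1.** *Let $T$ be symmetric of order $q$, and let $W\subseteq V$ be subspaces with $\dim V-\dim W\le r$. Then*
$$\big\|T|_V-T|_W\big\|_F\le\sqrt{qr}\,\big\|T|_V\big\|.$$

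*Proof.* Let $\Pi=P_V-P_W$, a projection of rank at most $r$. Telescoping gives
$$T|_V-T|_W=\sum_{a=1}^q\big(P_W^{\otimes(a-1)}\otimes\Pi\otimes P_V^{\otimes(q-a)}\big)\,T|_V .$$
The terms are mutually orthogonal. By symmetry, each has Frobenius norm at most $\|\Pi(T|_V)_{(1)}\|_F\le\sqrt r\,\|T|_V\|$. ∎

**Definition.** A *filter step* for a symmetric tensor $T$ of order $q$ replaces a subspace $V$ by the subspace $V'\subseteq V$ orthogonal to the top $4qp$ left singular vectors of $(T|_V)_{(1)}$. If this matrix has rank below $4qp$, its whole column space is removed.

**Lemma 2.** *Let $T$ and $T^0$ be symmetric of order $q$, with $\|T^0\|\le\lambda$. Suppose that $D=T-T^0$ satisfies $D|_Z=0$ for a subspace $Z$ of codimension at most $p$. Then for every $V$,*
$$\big\|D|_V\big\|_F\le\sqrt{qp}\,\big\|D|_V\big\|,\tag{4.2}$$
*and a filter step for $T$ gives*
$$\big\|D|_{V'}\big\|\le2\lambda+\tfrac12\big\|D|_V\big\|.\tag{4.3}$$

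*Proof.* Lemma 1 with $W=V\cap Z$ gives (4.2). Put $\ell=4qp$. By the definition of $V'$ and Weyl's inequality,
$$\big\|T|_{V'}\big\|\le\sigma_{\ell+1}\big((T|_V)_{(1)}\big)\le\lambda+\sigma_{\ell+1}\big((D|_V)_{(1)}\big)\le\lambda+\frac{\|D|_V\|_F}{\sqrt\ell}.$$
By (4.2), the last term is at most $\frac12\|D|_V\|$. Now use $\|D|_{V'}\|\le\|T|_{V'}\|+\lambda$. ∎

The deleted directions need not be close to $Z^\perp$, and the filter never has to find $Z$. What matters is that (4.2) holds with the same $p$ after every step. Each halving of the error therefore costs the same number of dimensions.

### 4.3 Finding the atoms of a perturbed tensor

We first produce a long list of candidates and then prune it. For an order-three tensor $S$, write $S(v)$ for the matrix obtained by contracting one mode with $v$.

**Lemma 3.** *Let $\psi_1,\dots,\psi_n\in\mathbb R^M$ be orthonormal, let $\|S_0-\sum_j\psi_j^{\otimes3}\|_F^2\le\Delta$, and let $1/M\le\epsilon\le1/100$. From $S_0$ one can compute a list of unit vectors in time $M^{O(1)}$. With probability at least $1-Me^{-M}$, it contains a vector within $5\epsilon$ of $\psi_j$ for all but $\Delta/\epsilon^2$ indices $j$.*

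*Proof.* **1. Clipping.** For each of the three modes in turn, replace every singular value $\sigma$ of the corresponding flattening by $\min(\sigma,1)$. Each operation is the Euclidean projection onto a convex set containing $\sum_j\psi_j^{\otimes3}$, so it does not increase the error. It acts as a contraction on one mode, so it does not increase the norms of the other flattenings.

Now average over permutations of the modes. We obtain a symmetric tensor $S=\sum_j\psi_j^{\otimes3}+F$ with $\|S\|\le1$ and $\|F\|_F^2\le\Delta$.

Since $\sum_j\|F(\psi_j)\|_F^2\le\Delta$, all but $\Delta/\epsilon^2$ indices satisfy $\|F(\psi_j)\|_F\le\epsilon$. Fix such an index and write $\psi=\psi_j$. Then $S(\psi)=\psi\psi^T+F(\psi)$.

**2. Random contraction.** A trial draws $g\sim\mathcal N(0,I)$ and computes a top eigenvector $v$ of $S(g)$. Write $g=h\psi+g'$, where $g'\perp\psi$ is independent of $h$. For an orthonormal basis $(e_a)$ of $\psi^\perp$,
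$$\sum_aS(e_a)^2\preceq S_{(1)}S_{(1)}^T\preceq I.$$
By (3.2), $\|S(g')\|\le\lambda:=\sqrt{2\log(4M)}$ with probability at least $1/2$. Hence, with probability at least $M^{-C_0}$ for an absolute constant $C_0$, this bound and $h\ge100\lambda$ both hold.

In that case $\|S(g)/h-\psi\psi^T\|\le1/50$, and the top eigenvalue of $S(g)/h$ is at least $49/50$. Projecting the eigenvector equation onto $\psi^\perp$ gives $\sin\angle(v,\psi)\le1/49$.

**3. Power iteration.** The trial then applies $v\mapsto S(v)v/\|S(v)v\|$ a total of $\lceil\log_2M\rceil$ times. It is discarded if the denominator vanishes. Suppose $v$ is proportional to $\psi+z$, with $z\perp\psi$ and $\tau=\|z\|\le1/10$. The next iterate is a positive multiple of
$$\psi+F(\psi)(\psi+2z)+S(z)z.$$
The last two terms have total norm at most $1.2\epsilon+\tau^2\le0.022$. The new value of $\tau$ is therefore at most $2\epsilon+\tau/2\le1/10$. At the end, $\|v-\psi\|\le4\epsilon+1/M\le5\epsilon$.

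Run $\lceil M^{C_0+1}\rceil$ independent trials, and take a union bound over the $n\le M$ indices. ∎

The list may contain many vectors unrelated to any atom. The next theorem removes almost all of them.

**Theorem 2.** *Assume (M1). Let $T$ satisfy $\|T-\sum_jb_j^{\otimes d}\|_F^2\le\Delta$, where $1\le\Delta\le m^K$. A polynomial-time algorithm computes unit vectors from $T$ such that the following holds with probability at least $1-e^{-m}$. After changes of sign, the vectors can be written as $(v_j)_{j\in G\sqcup J}$ with $G\subseteq[n]$, where*
$$\|v_j-b_j\|\le3\delta\quad(j\in G),\qquad (n-|G|)+|J|=O(\Delta\delta^{-6}).$$

*Proof.* **1. Candidates.** The vectors $b_j^{\otimes t}$ have Gram matrix within $n\mu^t\le m^{-15K}$ of the identity. Polar decomposition gives orthonormal vectors $\psi_j$ with $\|\psi_j-b_j^{\otimes t}\|\le m^{-15K}$. Regard $T$ as an order-three tensor in dimension $M=m^t$. Then
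$$\Big\|T-\sum_j\psi_j^{\otimes3}\Big\|_F\le\sqrt\Delta+3nm^{-15K}\le2\sqrt\Delta .$$

Apply Lemma 3 with $\epsilon=\delta/(10d)$. Reshape each listed vector into an $m\times m^{t-1}$ matrix, and call its top left singular vector a *candidate*.

If the listed vector is within $6\epsilon$ of $b_j^{\otimes t}$, its top singular value is at least $1-6\epsilon$. The sine of the angle between the candidate and $b_j$ is then at most $6\epsilon/(1-6\epsilon)$. Thus, for all but $O(\Delta\delta^{-2})$ indices $j$, there is a candidate $c_j$ with
$$\|c_j-b_j\|\le10\epsilon=\delta/d\quad\text{up to sign}.\tag{4.4}$$

Call a family of unit vectors *separated* if its pairwise inner products are at most $5\delta$ in absolute value. The algorithm retains the candidates $v$ with $\langle T,v^{\otimes d}\rangle\ge1-\delta^2$. It outputs a maximal separated family of retained candidates, chosen greedily.

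**2. Two counting bounds.** Put $F=T-\sum_jb_j^{\otimes d}$. Call a unit vector $v$ *distorted* if $|\langle F,v^{\otimes d}\rangle|>\delta^2/2$.

A separated family has at most $8\Delta\delta^{-4}$ distorted members. Otherwise take $r=\lfloor8\Delta\delta^{-4}\rfloor+1$ of them. Since $r(5\delta)^d\le1$, their $d$-th tensor powers have a Gram matrix of norm at most $2$. Hence
$$r\delta^4/4<\sum_v\langle F,v^{\otimes d}\rangle^2\le2\Delta,$$
a contradiction.

Next, for a unit vector $v$ let $L(v)=\{j:|\langle v,b_j\rangle|>\delta\}$. Gershgorin's theorem gives
$$|L(v)|\,\delta^2\le\sum_{j\in L(v)}\langle v,b_j\rangle^2\le1+|L(v)|\,\delta^4 .$$
Therefore
$$|L(v)|\le2\delta^{-2},\qquad\sum_{j\in L(v)}\langle v,b_j\rangle^2\le1+2\delta^2.\tag{4.5}$$

**3. Undistorted outputs are close to atoms.** Let $v$ be an undistorted output, and put $a=\max_j|\langle v,b_j\rangle|$. By (4.5),
$$1-\tfrac32\delta^2\le\sum_j\langle v,b_j\rangle^d\le a^{d-2}(1+2\delta^2)+n\delta^d.$$
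Since $n\delta^d\le\delta^2/2$, we get $a\ge a^{d-2}\ge1-4\delta^2$. So $v$ is within $3\delta$ of some $\pm b_j$.

By separation, different outputs give different indices $j$. Let $G$ be the set of these indices, and let $J$ index the distorted outputs. Part 2 gives $|J|\le8\Delta\delta^{-4}$.

**4. Few atoms are missed.** The candidates $c_j$ in (4.4) form a separated family, so at most $8\Delta\delta^{-4}$ of them are distorted. An undistorted $c_j$ is retained, because $d$ is even and $\langle c_j,b_j\rangle^d\ge1-\delta^2/2$.

By maximality, some output $v$ then satisfies $|\langle v,c_j\rangle|>5\delta$, and hence $|\langle v,b_j\rangle|>4\delta$. If $v=v_l$ with $l\in G$, then $l=j$, since otherwise this inner product is at most $3\delta+\mu\le4\delta$. If instead $v$ is distorted, then $j\in L(v)$. By (4.5), the latter case accounts for at most $2\delta^{-2}|J|$ indices. Adding the three kinds of exception proves the theorem. ∎

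### 4.4 Learning with an arbitrary dense component

**Proof strategy.** The observed and the clean data have the same projection onto $\operatorname{col}(A)^\perp$. Their empirical cumulants therefore agree exactly on that subspace, however $X$ was chosen, and Lemma 2 applies. Its Frobenius bound lets us use Theorem 2. Its spectral bound controls the $d$-th moment in every surviving direction. An error of size $\delta$ in a decoding vector then matters on only a fraction $O(\delta^d)$ of the samples.

**The algorithm.** Let $\kappa$ be the $d$-th cumulant of $\xi$, and let $\alpha=\mathbb E|\xi|$.

1. Let $V$ be the orthogonal complement of the top $p$ left singular vectors of $Y$.
2. Compute the cumulants $T_1,\dots,T_d$ of $Y$. For each $q\le d$ in turn, update $V$ by $R=\lceil C'\log m\rceil$ filter steps for $T_q$, where $C'$ is a large constant.
3. Apply the algorithm of Theorem 2 to $\kappa^{-1}T_d|_V$. For each output $v_j$, put $w_j=P_Vv_j$.
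4. Return $w_j$, together with
$$\hat s_{ji}=\operatorname{sgn}\langle w_j,y_i\rangle\cdot\mathbf 1\{|\langle w_j,y_i\rangle|\ge\tfrac12\},\qquad\tilde b_j=\frac1{\alpha N}\sum_{i=1}^N\hat s_{ji}\,y_i .$$

**Theorem 3.** *For every $K$ and $\eta$ there are constants $C,C',c>0$ with the following property. Assume (M1)–(M4), let $N=m^C$, and suppose that*
$$k:=\rho\,p\,m^\eta\le n.$$
*The algorithm runs in time $m^{O(1)}$. However $A$ and $X$ are chosen, with probability at least $1-1/m$ its outputs can be signed and indexed by $G\sqcup J$, with $G\subseteq[n]$ and $H=[n]\setminus G$, so that:*

1. *$p+|H|+|J|\le k$.*
2. *For all but $m^{-K}N$ samples $i$, simultaneously for all $j\in G$,*
$$|\langle w_j,y_i\rangle-u_{ji}|<\tfrac12\qquad\text{and}\qquad\hat s_{ji}=\operatorname{sgn}(u_{ji}).$$
3. *For every $j\in G$, the distance from $\tilde b_j$ to $b_j+\operatorname{col}(A)$ is at most $m^{-K}$.*

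*Proof.* There are five steps.

**1. The clean samples.** Let $Y^0=BU+E$, with columns $y_i^0$ and empirical cumulants $T_q^0$. The population cumulants of a clean sample are
$$\bar T_q=\kappa_q\sum_jb_j^{\otimes q}+\mathbf 1\{q=2\}\Sigma,$$
where $\kappa_q$ is the $q$-th cumulant of $\xi$. Every moment of $\xi$ of order $1,\dots,d$ is $O(\theta)$, and $\theta\le c/\log m$. Hence $\kappa_1=0$, $\kappa_q=O(\theta)$, and
$$\kappa=\mathbb E\xi^d+O(\theta^2)\ge\theta/2.$$

Let $B^{(r)}$ have columns $b_j^{\otimes r}$. The flattening of $\sum_jb_j^{\otimes q}$ is $B(B^{(q-1)})^T$. Schur's inequality gives $\|B^{(r)}\|^2\le\rho$ for $r\ge1$, and Gershgorin's theorem gives $\|B^{(d-1)}\|^2\le2$. By (M4),
$$\|\bar T_q\|\le\tfrac12\quad(q\le d),\qquad\|\bar T_d\|\le\kappa\sqrt{2\rho}.$$

For suitable $C$ and $c$, the following hold together with probability at least $1-m^{-2}$:

- (a) $\|T_q^0-\bar T_q\|_F\le\theta/2$ for all $q\le d$.
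- (b) $\big\|\frac1N\sum_i\operatorname{sgn}(u_{ji})y_i^0-\alpha b_j\big\|\le m^{-3K}$ for all $j$.
- (c) $\|y_i^0\|\le m^{2K}$ for all $i$.
- (d) $|\langle b_j,y_i^0\rangle-u_{ji}|\le1/4$ for all $i,j$.

To see this, note that $\mathbb E\|y_i^0\|^{2d}\le m^{O(1)}$, with an exponent independent of $N$. The empirical moment tensors of order at most $d$ thus have mean squared error $m^{O(1)}/N$. So do the averages in (b), whose means are $\alpha b_j$. Cumulants are fixed polynomials in the moments, and $\theta\ge m^{-K}$. Chebyshev's inequality therefore gives (a) and (b) for a large integer $C>6K$.

Statement (c) follows from $\|Bu_i\|\le Kn$ and a Gaussian tail bound. For (d), write
$$\langle b_j,y_i^0\rangle-u_{ji}=\sum_{l\ne j}\langle b_j,b_l\rangle u_{li}+\langle b_j,e_i\rangle .$$
The summands are independent, centered and bounded by $K\mu$, and their total variance is at most $K^2\theta\rho$. The last term is Gaussian with variance at most $\|\Sigma\|$. By Bernstein's inequality and (M4), the expression exceeds $1/4$ in absolute value with probability at most $m^{-C-K-3}$, once $c$ is small enough. A union bound gives (d).

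Assume (a)–(d) from now on. They do not involve $A$ or $X$. From (a),
$$\|T_q^0\|\le1\quad(q\le d),\qquad\|T_d^0\|\le3\kappa\sqrt\rho.\tag{4.6}$$

**2. Filtering.** Put $Z=\operatorname{col}(A)^\perp$ and $D_q=T_q-T_q^0$. Since $P_ZY=P_ZY^0$, we have $D_q|_Z=0$.

Let $V_0$ be the subspace chosen in line 1. As $AX$ has rank at most $p$,
$$\|P_{V_0}Y\|=\sigma_{p+1}(Y)\le\|Y^0\|\le\sqrt N\,m^{2K}.$$
Consequently $\|D_q|_{V_0}\|\le m^{O(1)}$, regardless of the size of $X$.

Let $\lambda$ be either bound in (4.6). In both cases $\lambda\ge m^{-K}$. Iterating (4.3) through the $R$ steps for $T_q$ gives
$$\|D_q|_V\|\le4\lambda+2^{-R}m^{O(1)}\le5\lambda$$
when $C'$ is large. Steps for the other orders only shrink $V$, so they cannot increase this norm. The final subspace therefore satisfies
$$\operatorname{codim}V=O(p\log m),\qquad\|T_q|_V\|\le6\ \ (q\le d),\qquad\|D_d|_V\|\le15\kappa\sqrt\rho.\tag{4.7}$$

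Applying (3.1) to the empirical distributions, we obtain
$$\frac1N\sum_i\langle v,y_i\rangle^d=O(\|v\|^d)\ \ (v\in V),\qquad\frac1N\sum_i\langle v,y_i^0\rangle^d=O(\|v\|^d)\ \ (v\in\mathbb R^m).\tag{4.8}$$
These bounds hold for all such $v$ at once, including vectors that depend on the data.

**3. Finding the atoms.** Decompose
$$T_d|_V-\bar T_d=D_d|_V+(T_d^0|_V-T_d^0)+(T_d^0-\bar T_d).$$
By (4.2) and (4.7), the first term has Frobenius norm $O(\kappa\sqrt{\rho p})$. By Lemma 1 applied to $V\subseteq\mathbb R^m$, and by (4.6), the second has norm $O(\kappa\sqrt{\rho p\log m})$. By (a), the third has norm at most $\kappa$. Thus
$$\Big\|\kappa^{-1}T_d|_V-\sum_jb_j^{\otimes d}\Big\|_F^2\le\Delta:=C_1\rho p\log m$$
for a constant $C_1\ge1$. Since $\Delta\le k\le m^K$, Theorem 2 applies and provides $G$ and $J$.

Let $W=V\cap Z$. This subspace is used only in the analysis. We have
$$\sum_j\|b_j-P_Wb_j\|^2\le\rho\operatorname{codim}W=O(\Delta).$$
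Hence only $O(\Delta\delta^{-2})$ indices satisfy $\|b_j-P_Wb_j\|>\delta$. Remove them from $G$ and count the corresponding outputs in $J$. Since $\delta^{-6}\le m^{3\eta/4}$,
$$p+|H|+|J|=O(\rho p\,m^{3\eta/4}\log m)\le k/2.\tag{4.9}$$
This proves the first assertion.

**4. Decoding.** Fix $j\in G$ and put $z=P_Wb_j$. Then
$$\|z-b_j\|\le\delta,\qquad w_j-z=P_V(v_j-z)\in V,\qquad\|w_j-z\|\le4\delta.$$
Because $z\in Z$, we have $\langle z,y_i\rangle=\langle z,y_i^0\rangle$. Therefore
$$\langle w_j,y_i\rangle-u_{ji}=\langle w_j-z,y_i\rangle+\langle z-b_j,y_i^0\rangle+\big(\langle b_j,y_i^0\rangle-u_{ji}\big).$$

The last term is at most $1/4$ in absolute value, by (d). By (4.8) and Markov's inequality, each of the first two is below $1/8$ in absolute value except on a fraction $O(\delta^d)$ of the samples. Taking the union over $j\in G$, the exceptional samples form a fraction
$$O(n\delta^d)\le m^{-10K}.\tag{4.10}$$
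On every other sample the error is below $1/2$. Nonzero codes have magnitude at least $1$, so thresholding returns their supports and signs. This proves the second assertion.

**5. Estimating the dictionary.** Projection onto $Z$ removes the dense component from every sample, including the exceptional ones. By (b), (c), (4.10) and $\alpha\ge m^{-K}$,
$$\|P_Z(\tilde b_j-b_j)\|\le\Big\|\frac1{\alpha N}\sum_i\hat s_{ji}y_i^0-b_j\Big\|\le\frac{m^{-3K}+2m^{-10K}m^{2K}}{\alpha}\le m^{-K}.$$
This is the third assertion. The total failure probability is at most $m^{-2}+e^{-m}$. ∎

### 4.5 Exact dense and sparse recovery

Suppose now that $\Sigma=0$ and that $\xi$ is integer-valued, as for Bernoulli–Rademacher codes. We extend the algorithm so that it also learns a dense dictionary.

5. Let $\hat u_{ji}$ be the integer nearest to $\langle w_j,y_i\rangle$, with ties broken toward zero.
6. Draw a uniformly random set $\Omega$ of $N_0=m^{6K}$ samples. Keep a set of rows of $\hat U$ that forms a basis of the row space of $\hat U_\Omega$, and delete the others.
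7. Put $\hat B=Y_\Omega\hat U_\Omega^\dagger$. Let the columns of $\hat A$ be a basis of $\operatorname{col}(Y_\Omega-\hat B\hat U_\Omega)$, and put $\hat x_i=\hat A^\dagger(y_i-\hat B\hat u_i)$.

**Theorem 4.** *Under the hypotheses of Theorem 3, suppose that $\Sigma=0$ and $\xi$ is integer-valued. With probability at least $1-1/m$, the learned atoms can be signed and indexed by $G\sqcup J$ so that $H=[n]\setminus G$ satisfies $p+|H|+|J|\le k$. Moreover, with $\mathcal A=\operatorname{col}[A\ \ B_H]$:*

1. *$\operatorname{col}(\hat A)\subseteq\mathcal A$, so $\hat A$ has at most $k$ columns.*
2. *$\hat b_j\in b_j+\mathcal A$ for $j\in G$, and $\hat b_j\in\mathcal A$ for $j\in J$.*
3. *For all but $m^{-K}N$ samples $i$,*
$$y_i=\hat A\hat x_i+\hat B\hat u_i\qquad\text{and}\qquad\hat u_{ji}=u_{ji}\ \text{ for all }j\in G.$$
4. *If $X$ has a density on $\mathbb R^{p\times N}$, then also $\operatorname{col}(A)\subseteq\operatorname{col}(\hat A)$. No independence between $X$ and $U$ is needed.*

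*Proof.* **1. The subsample is decoded without error.** Work on the event in the proof of Theorem 3. Outside the exceptional samples in (4.10), rounding gives $\hat u_{ji}=u_{ji}$ for all $j\in G$. The set $\Omega$ avoids those samples with probability at least $1-m^{-4K}$.

Since $\Omega$ is independent of $U$, the columns of $U_\Omega$ are independent. With $\nu=\mathbb E\xi^2\ge m^{-K}$,
$$\mathbb E\big\|N_0^{-1}U_\Omega U_\Omega^T-\nu I\big\|_F^2\le K^4n^2/N_0 .$$
Thus $U_\Omega$ has full row rank except with probability $K^4m^{-2K}$. On these events $\hat U_\Omega$ has rank at least $|G|$, so line 6 deletes at most $|J|$ rows. Move any deleted index of $G$ into $H$. By (4.9), we still have $p+|H|+|J|\le k$.

**2. The dictionaries.** Let $B'$ have columns $b_j$ for $j\in G$ and $0$ for $j\in J$. Then
$$Y_\Omega=B'\hat U_\Omega+L,\qquad\operatorname{col}(L)\subseteq\mathcal A.$$
The matrix $\hat U_\Omega$ now has full row rank. Therefore
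$$\hat B=B'+L\hat U_\Omega^\dagger,\qquad Y_\Omega-\hat B\hat U_\Omega=L\big(I-\hat U_\Omega^\dagger\hat U_\Omega\big).$$
This proves the first two assertions.

**3. The remaining samples.** Before $\Omega$ is drawn, form the vectors $a_i=(y_i,\hat u_i)$. They lie in a space of dimension at most $m+n+k\le3m^K$. Among any $N_0+1$ of them, at most $3m^K$ lie outside the span of the others.

By exchangeability, the expected fraction of indices $i$ with $a_i\notin\operatorname{span}\{a_l:l\in\Omega\}$ is at most $3m^{-5K}$. By Markov's inequality, this fraction is at most $m^{-2K}$ except with probability $3m^{-3K}$.

If $a_i$ is in the span, then $y_i-\hat B\hat u_i\in\operatorname{col}(\hat A)$ by linearity. Together with (4.10), this proves the third assertion.

**4. The dense subspace.** Fix a set $\Omega$ and an integer matrix $M$ with $N_0$ columns and at most $3m^K$ rows. Its kernel has dimension at least $p$. For Lebesgue-almost every $X$, the matrix $X_\Omega$ maps this kernel onto $\mathbb R^p$. There are countably many pairs $(\Omega,M)$, so if $X$ has a density, this holds almost surely for all of them at once.

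Take $M$ to be $U_\Omega$ stacked on $\hat U_\Omega$. For $z\in\ker M$,
$$(Y_\Omega-\hat B\hat U_\Omega)z=AX_\Omega z.$$
Hence $\operatorname{col}(A)\subseteq\operatorname{col}(\hat A)$. All the failure probabilities sum to less than $1/m$. ∎

### 4.6 Special cases and discussion

**Random dictionaries.** Let $B$ have $n$ independent uniform unit columns, with $m\le n\le m^K$. With high probability (M1) holds and $\rho=O(n/m)$. Condition (M4) then allows an expected sparsity $s=\theta n$ of order $m/\log m$. This matches the scaling $m-p\gtrsim s\log n$ that [1] requires when both dictionaries are known. The fraction of atoms lost is $O(p/m^{1-\eta})$, which tends to zero for $p\le m^{1-2\eta}$.

**Bounded redundancy.** Theorem 4 is informative when $k<m$. If $\rho=O(1)$, this again covers every $p\le m^{1-2\eta}$. When $X$ has a density,
$$\operatorname{col}(A)\subseteq\operatorname{col}(\hat A)\subseteq\operatorname{col}(A)+\operatorname{col}(B_H).$$
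The learned dense subspace thus contains the true one, and exceeds it only within the span of a few atoms. Modulo that larger space, the learned model is the true model.

**The encoder.** The signs $\hat s_{ji}$ come from one linear layer followed by a threshold at $1/2$. One layer therefore suffices to extract almost all sparse features, whatever the dense component does.

## 5 Conclusions

The dense and sparse model can be learned in polynomial time with no distributional assumption on its dense part. For noisy real-valued codes, we recover the supports, signs and atoms outside a set of atoms of nearly optimal size. For noiseless integer-valued codes, we obtain both dictionaries and an exact decomposition of almost all samples.

The exponents in the running time and sample size are large, and we have not tested the algorithm numerically. The analysis uses independent sparse coefficients with a known law, and it does not concern training DenSaE by backpropagation. We leave open whether $m^\eta$ can be replaced by a polylogarithmic factor in polynomial time, and whether the exact decomposition extends to continuously distributed coefficients.
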